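# Inference with High-Dimensional Instruments: A Proof by One-Dimensional Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng, Jaidee and Wang (2025) use random matrix theory to justify a self-normalized test for instrumental variable (IV) regressions with very many instruments and dependent errors. We give a short proof of their main theorem, the null limit of the test statistic. The proof uses Lyapunov's central limit theorem, a coupling of two scalar random variables, and one variance computation. It also shows that a nondegeneracy condition, left implicit in the original statement, is necessary and sufficient. The same moment bounds give the feasible version of the test and a corrected form of the power theorem, with four moments in place of eight.

## 1 Introduction

Instruments in applied work are often weak (Andrews, Stock and Sun, 2019) and often numerous, as in the schooling study of Angrist and Krueger (1991). The errors may also be linked through a network or through space in ways that are hard to model. Feng, Jaidee and Wang (2025), henceforth FJW, propose a test that addresses all three difficulties. Their main result, Theorem 1, states that the test statistic is asymptotically standard normal under the null. For its proof they refer to Feng et al. (2024).

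This paper gives an elementary proof. Conditional on the errors, the statistic is essentially a quadratic form $g'\Sigma g$. The coordinates of $g$ are independent, and each is nearly normal by the ordinary central limit theorem. We couple each coordinate to a normal variable, obtaining a Gaussian vector $\xi$, and write

$$g'\Sigma g-\xi'\Sigma\xi=(g-\xi)'\Sigma(g+\xi).$$

After normalization, the variance of the right side is controlled by the coupling error of a single coordinate, whatever the dimension. A rotation then turns $\xi'\Sigma\xi$ into a sum of independent variables.

The printed statement of Theorem 1 needs one qualification: it fails if an eigenvalue of the instrument covariance matrix $\Sigma$ dominates. Under FJW's hypotheses alone, we find the asymptotic law and show exactly when it is normal. Their conclusion is thus proved in every case in which it is true.

**Literature Review.** The test belongs to the family of many-instrument versions of the test of Anderson and Rubin (1949). Crudu, Mellace and Sándor (2021) and Mikusheva and Sun (2022) allow for heteroskedasticity. Huo, Wu and Guo (2026) allow for clustering with more instruments than observations. FJW obtain robustness to general dependence from the randomness of the instruments. Zhang, Ding, Zhou and Wang (2024) exploit random regressors in the same way for least squares.

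Given the errors, the problem is a weighted version of the high-dimensional mean problem, for which two approaches are standard. The first uses a martingale central limit theorem (Bai and Saranadasa, 1996; Chen and Qin, 2010), or the theorem of de Jong (1987). The latter is itself proved by martingales or by Stein's method (Döbler and Peccati, 2017). The second approach compares smooth functions of the statistic with their Gaussian counterparts. It gives the results closest to ours. Xu, Zhang and Wu (2014) obtain, for equal weights, the weighted chi-square approximation and the normality criterion that appear below. Wang and Xu (2022) treat generalized quadratic forms by Lindeberg replacement.

Our contribution is the proof, and we claim no novelty for the limit law. The proof needs no martingale, no replacement or Taylor expansion of the quadratic form, no random matrix theory, and no prior limit theorem for quadratic forms. We have not been able to consult Feng et al. (2024), so our comparison is with FJW and the approaches just described. The device of taking independent copies of a well-coupled pair comes from Mallows (1972) and Bickel and Freedman (1981). Dehling and Mikosch (1994) use it for degenerate U-statistics. Here it is applied across instruments, after summing over observations.

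Section 2 states the results, Section 3 gives examples that explain our changes to the printed statements, and Section 4 concludes. All proofs are in the Appendix. The main theorem requires only Lemma 1 and Section A.1.

## 2 Model and Test Statistic

The model is

$$y_i=x_i\beta+\varepsilon_i,\qquad x_i=z_i'\pi+v_i,\qquad i=1,\dots,N,$$

with scalar $x_i$ and $z_i\in\mathbb R^K$. The hypothesis is $H_0:\beta=\beta_0$. Stack the observations as $Y,X,\varepsilon,v\in\mathbb R^N$ and $Z\in\mathbb R^{N\times K}$. Put

$$Y^*=Y-X\beta_0,\qquad \underline Y=\frac{Y^*}{\|Y^*\|},\qquad u=\frac{\varepsilon}{\|\varepsilon\|},\qquad S_N=\frac{Z'Z}{N},\qquad \underline S_N=\frac{ZZ'}{N}.$$

As in FJW, the denominators are taken to be nonzero almost surely. We work under their assumptions.

**Assumption 1 (High-dimensional asymptotic regime).** $N,K\to\infty$ and $K/N\to c\in(0,\infty)$.

**Assumption 2 (Instruments).** $z_i=\Sigma^{1/2}f_i$, where $\Sigma\neq0$ is deterministic, symmetric and nonnegative definite, with $\lambda_{\max}(\Sigma)=O(1)$. The entries of the $K\times N$ matrix $F=(f_1,\dots,f_N)$ are i.i.d. with mean zero, variance one and fourth moment $\kappa<\infty$.

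**Assumption 3 (Errors).** The instruments are independent of $(\varepsilon,v)$.

Assumption 2 spells out the independence across observations that FJW use throughout. Assumption 3 leaves the dependence within $(\varepsilon,v)$ unrestricted.

Write $s=\{2\operatorname{tr}(\Sigma^2)\}^{1/2}$ and $A=ZZ'-\operatorname{tr}(S_N)I_N$. The oracle statistic is

$$Q_N=\frac Ns\Big(\underline Y'\underline S_N\underline Y-\frac1N\operatorname{tr}(\underline S_N)\Big)=\frac{\underline Y'A\,\underline Y}{s}.\tag{1}$$

Let $\mu_1\ge\dots\ge\mu_K$ be the eigenvalues of $\Sigma$. For independent standard normal variables $\xi_k$, define

$$V_N=\frac1s\sum_{k=1}^K\mu_k(\xi_k^2-1).$$

**Theorem 1 (Oracle statistic).** *Let Assumptions 1–3 and $H_0$ hold, and let $\sum_i|u_i|^3=o_{\mathbb P}(1)$. Then*

$$\mathbb E\varphi(Q_N)-\mathbb E\varphi(V_N)\to0\quad\text{for every bounded Lipschitz }\varphi.\tag{2}$$

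*Moreover, $Q_N\overset{d}{\to}\mathcal N(0,1)$ if and only if*

$$\lambda_{\max}^2(\Sigma)\big/\operatorname{tr}(\Sigma^2)\to0.\tag{3}$$

Since $\lambda_{\max}(\Sigma)$ is bounded, (3) holds as soon as $\operatorname{tr}(\Sigma^2)\to\infty$. It is automatic for instruments of unit variance, where $\operatorname{tr}(\Sigma^2)\ge K$. FJW do not state (3), but their appendix treats $K^{-1}\operatorname{tr}(\Sigma^2)$ as bounded away from zero, which is stronger. Our proof uses neither the restriction on $K$ nor the bound on $\lambda_{\max}(\Sigma)$, so the theorem holds for any dimension and any $\Sigma\ne0$ as $N\to\infty$.

The feasible statistic $\widehat Q_N$ replaces $\operatorname{tr}(\Sigma^2)$ by the estimator that FJW take from Li and Chen (2012),

$$\widehat t=\frac1{N(N-1)}\sum_{i\ne j}(z_i'z_j)^2 .$$

**Corollary 1 (Feasible statistic).** *Under the conditions of Theorem 1, $\widehat t/\operatorname{tr}(\Sigma^2)\overset{p}{\to}1$. If (3) holds, then $\widehat Q_N\overset{d}{\to}\mathcal N(0,1)$.*

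FJW's additional condition $\sum_iu_i=O_{\mathbb P}(1)$ is not needed.

For local alternatives, let $\Delta=\beta-\beta_0=h\,s^{2/5}N^{-1/2}$ with $h$ fixed, and define

$$\varpi_N=\frac{\Delta^2\pi'Z'AZ\pi+\Delta^2v'Av+2\Delta v'A\varepsilon}{s\|\varepsilon\|^2},\qquad J_N=\frac{\|Y^*\|^2}{\|\varepsilon\|^2}.$$

This $\varpi_N$ is the drift derived in FJW's appendix. Its first term involves $Z'AZ=N^2\{S_N^2-N^{-1}\operatorname{tr}(S_N)S_N\}$. In the statement of their Theorem 2, the last $S_N$ is misprinted as an identity matrix.

**Theorem 2 (Power theory).** *Let Assumptions 1–3 and (3) hold, with $\sum_i|u_i|^3=o_{\mathbb P}(1)$. Suppose that*

- *(i) $N^{-1}\varepsilon'\varepsilon\overset p\to\alpha_1$ and $N^{-1}v'v\overset p\to\alpha_2$, with $\alpha_1,\alpha_2\in(0,\infty)$;*
- *(ii) $\pi'\pi=O(\sqrt K)$;*
- *(iii) $\pi'\Sigma^3\pi=o(s^{6/5})$.*

*Then $J_N\overset p\to1$ and*

$$Q_N-\varpi_N/J_N\overset d\to\mathcal N(0,1).\tag{4}$$

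*The factor $J_N$ may be omitted if $\varpi_N=O_{\mathbb P}(1)$. It may also be omitted if $\operatorname{tr}(\Sigma^2)\asymp K$ and $\pi'\pi=o(K^{7/20})$.*

Theorem 2 differs from FJW's version in three ways. First, it needs only four moments, a relaxation that they mention without proof. Second, it lists conditions that their proof uses implicitly. That proof invokes Theorem 1, and (iii) follows from (ii) when $\operatorname{tr}(\Sigma^2)\asymp K$. Third, the drift is divided by $J_N$. Although $J_N\overset p\to1$, the drift can diverge fast enough for this factor to matter.

## 3 Examples

In each design, $K=N$ and the entries of $F$, $\varepsilon$ and $v$ are independent standard normal variables. All of FJW's printed hypotheses hold.

**Condition (3).** Let $\Sigma=\operatorname{diag}(1,K^{-1},\dots,K^{-1})$. By (2), the null limit of $Q_N$ is $(\chi_1^2-1)/\sqrt2$, which is not normal.

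**The factor $J_N$.** Let $\Sigma=I$, $h=1$ and $\pi=(\sqrt r,0,\dots,0)'$, with $N^{7/20}\le r\le N^{1/2}$. If $\zeta$ is the first column of $Z$, then for some $W\sim\chi^2_{N-1}$,

$$\pi'Z'AZ\pi=r\|\zeta\|^2\{\|\zeta\|^2+W-\operatorname{tr}(S_N)\}=rN^2(1+o_{\mathbb P}(1)).$$

The other two terms of $\varpi_N$ are $o_{\mathbb P}(1)$, as shown in Section A.3. Also, $X\sim\mathcal N(0,(r+1)I_N)$ is independent of $\varepsilon$, so $J_N-1=\Delta^2r(1+o_{\mathbb P}(1))$. Since $s^2=2N$ and $\Delta^2=2^{2/5}N^{-3/5}$,

$$\varpi_N-\varpi_N/J_N=2^{3/10}N^{-7/10}r^2(1+o_{\mathbb P}(1)).$$

By (4), $Q_N-\varpi_N$ tends to $\mathcal N(-2^{3/10},1)$ when $r=N^{7/20}$, and to $-\infty$ when $r=N^{1/2}$. So the correction is needed and the exponent $7/20$ is sharp. The misprinted drift differs from $\varpi_N$ here by $O_{\mathbb P}(rN^{-3/5})=o_{\mathbb P}(1)$, and fails in the same way.

**Condition (iii).** Let $h=1$, let $\Sigma$ be a projection of rank $\lfloor\sqrt K\rfloor$, and take $\Sigma\pi=\pi$ with $\pi'\pi=\sqrt K$. Then (3) holds, but the term $L_N$ in (8) below is conditionally normal with variance of order $K^{1/5}$. Hence (4) fails.

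## 4 Conclusion

The null theory of the FJW test reduces to the scalar central limit theorem, applied once over observations and once over eigenvalues. A coordinatewise coupling connects the two applications. The coupling relies on the independent components in Assumption 2. For instruments without that structure, the comparison methods of Xu, Zhang and Wu (2014) and Wang and Xu (2022) are more general.

## References

Anderson, T. W. and H. Rubin (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Annals of Mathematical Statistics* 20, 46–63.

Andrews, I., J. H. Stock and L. Sun (2019). Weak instruments in instrumental variables regression: Theory and practice. *Annual Review of Economics* 11, 727–753.

Angrist, J. D. and A. B. Krueger (1991). Does compulsory school attendance affect schooling and earnings? *Quarterly Journal of Economics* 106, 979–1014.

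Bai, Z. and H. Saranadasa (1996). Effect of high dimension: By an example of a two sample problem. *Statistica Sinica* 6, 311–329.

Bickel, P. J. and D. A. Freedman (1981). Some asymptotic theory for the bootstrap. *Annals of Statistics* 9, 1196–1217.

Chen, S. X. and Y.-L. Qin (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Annals of Statistics* 38, 808–835.

Crudu, F., G. Mellace and Z. Sándor (2021). Inference in instrumental variable models with heteroskedasticity and many instruments. *Econometric Theory* 37, 281–310.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probability Theory and Related Fields* 75, 261–277.

Dehling, H. and T. Mikosch (1994). Random quadratic forms and the bootstrap for U-statistics. *Journal of Multivariate Analysis* 51, 392–413.

Döbler, C. and G. Peccati (2017). Quantitative de Jong theorems in any dimension. *Electronic Journal of Probability* 22, no. 2.

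Feng et al. (2024). As cited in Feng, Jaidee and Wang (2025); not consulted.

Feng, Q., S. Jaidee and W. Wang (2025). Robust inference with high-dimensional instruments. arXiv:2506.23834.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19, 293–325.

Huo, Z., J. Wu and X. Guo (2026). High-dimensional instrumental variable tests with clustered data. arXiv:2612.04992.

Li, J. and S. X. Chen (2012). Two sample tests for high-dimensional covariance matrices. *Annals of Statistics* 40, 908–940.

Mallows, C. L. (1972). A note on asymptotic joint normality. *Annals of Mathematical Statistics* 43, 508–515.

Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. *Review of Economic Studies* 89, 2663–2686.

Wang, R. and W. Xu (2022). An approximate randomization test for high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. arXiv:2108.01860.

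Xu, M., D. Zhang and W. B. Wu (2014). $L^2$ asymptotics for high-dimensional data. arXiv:1405.7244.

Zhang, Z., P. Ding, W. Zhou and H. Wang (2024). With random regressors, least squares inference is robust to correlated errors with unknown correlation structure. arXiv:2410.05567.

## A Technical details

For a scalar random variable $T$, write $\|T\|_p=(\mathbb E|T|^p)^{1/p}$. The letter $M$ denotes a constant that does not depend on $N$ and may change between occurrences.

We use Lyapunov's theorem in the following form. If $T_{N1},T_{N2},\dots$ are finitely many independent centered variables with $\sum_j\mathbb ET_{Nj}^2=1$ and $\sum_j\mathbb E|T_{Nj}|^3\to0$, then $\sum_jT_{Nj}\overset d\to\mathcal N(0,1)$.

The one lemma we need is the bilinear version of the usual variance bound for a quadratic form.

**Lemma 1.** *Let $(a_k,b_k)$, $k\le K$, be i.i.d. pairs of centered variables with finite fourth moments. Then*

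$$\operatorname{Var}(a'\Sigma b)\le s^2\|a_1\|_4^2\|b_1\|_4^2 .$$

*Proof.* Write

$$a'\Sigma b=\sum_k\Sigma_{kk}a_kb_k+\sum_{k<l}\Sigma_{kl}(a_kb_l+a_lb_k).$$

These summands are uncorrelated. Two diagonal summands are independent. In any other pair, an off-diagonal summand has an index that the other lacks, and integrating over that index gives zero. By Cauchy–Schwarz, $\|a_kb_l\|_2\le\|a_1\|_4\|b_1\|_4$ for all $k,l$. The claim follows because $\sum_k\Sigma_{kk}^2+4\sum_{k<l}\Sigma_{kl}^2\le s^2$. ∎

### A.1 Proof of Theorem 1

In Steps 1–3, $u$ is a deterministic unit vector with $\sum_i|u_i|^3\to0$.

**Step 1: Reduction to a quadratic form.** Put $g=Fu$. Its coordinates come from different rows of $F$, so they are i.i.d. with mean zero and variance one. Under $H_0$ we have $\underline Y=u$, and (1) becomes

$$Q_N=\frac{g'\Sigma g-\operatorname{tr}\Sigma}{s}-\frac1{Ns}\sum_{i=1}^N(f_i'\Sigma f_i-\operatorname{tr}\Sigma).\tag{5}$$

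The last term is centered, and by Lemma 1 its variance is at most $\kappa/N$. We may discard it. After that, only the law of $g$ matters.

**Step 2: Coupling.** Lyapunov's theorem gives $g_1=\sum_iu_if_{1i}\overset d\to\mathcal N(0,1)$. Expanding the fourth power gives

$$\mathbb Eg_1^4=3+(\kappa-3)\sum_iu_i^4\to3.\tag{6}$$

Let $G_N^{-1}$ and $\Phi^{-1}$ be the quantile functions of $g_1$ and of $\mathcal N(0,1)$. With independent uniform variables $U_k$ on $(0,1)$, realize

$$g_k=G_N^{-1}(U_k),\qquad \xi_k=\Phi^{-1}(U_k).$$

Since $G_N\to\Phi$ and $\Phi$ is continuous and strictly increasing, $g_1\to\xi_1$ almost surely. Fatou's lemma, applied to $8(g_1^4+\xi_1^4)-(g_1-\xi_1)^4\ge0$, now yields

$$48\le48-\limsup_N\mathbb E(g_1-\xi_1)^4 .$$

Thus $\|g_1-\xi_1\|_4\to0$.

**Step 3: Comparison.** The difference $g'\Sigma g-\xi'\Sigma\xi=(g-\xi)'\Sigma(g+\xi)$ has mean zero. By Lemma 1,

$$s^{-1}\|g'\Sigma g-\xi'\Sigma\xi\|_2\le\|g_1-\xi_1\|_4\,\|g_1+\xi_1\|_4\to0 .$$

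By rotation invariance, $(\xi'\Sigma\xi-\operatorname{tr}\Sigma)/s$ has the law of $V_N$. This proves (2) for deterministic $u$.

**Step 4: Random errors.** Choose $\delta_N\to0$ with $\mathbb P(\sum_i|u_i|^3>\delta_N)\to0$. Steps 1–3 apply to every sequence of unit vectors with $\sum_i|u_i|^3\le\delta_N$, so for fixed $\varphi$ the convergence (2) is uniform over such vectors. Since $u$ is independent of $Z$ and $\varphi$ is bounded, conditioning on $u$ gives (2) in general.

**Step 5: The normal limit.** By (2), $Q_N\overset d\to\mathcal N(0,1)$ if and only if $V_N\overset d\to\mathcal N(0,1)$. The variable $V_N$ is a sum of independent centered terms with total variance one. If (3) holds, then $\sum_k(\mu_k/s)^3\le\mu_1/(2s)\to0$, and Lyapunov's theorem applies.

Conversely, suppose $V_N\overset d\to\mathcal N(0,1)$. Since $\mathbb EV_N^4=3+48\sum_k(\mu_k/s)^4\le15$, the third moments converge. Hence

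$$8(\mu_1/s)^3\le8\sum_k(\mu_k/s)^3=\mathbb EV_N^3\to0,$$

which is (3). ∎

### A.2 Proof of Corollary 1

Let $m=\max(\kappa,3)$. The expansion in (6) gives $\mathbb E(a'f_1)^4\le m\|a\|^4$ for every fixed $a$. Apply this first given $f_2$, and then to the rows $\sigma_k'$ of $\Sigma$, using Minkowski's inequality:

$$\mathbb E(z_1'z_2)^4\le m\,\mathbb E\Big(\sum_k(\sigma_k'f_2)^2\Big)^2\le m^2\{\operatorname{tr}(\Sigma^2)\}^2.\tag{7}$$

Each term $(z_i'z_j)^2$ of $\widehat t$ has mean $\operatorname{tr}(\Sigma^2)$. It shares an index with at most $4(N-1)$ terms and is independent of the others. Therefore

$$\operatorname{Var}\{\widehat t/\operatorname{tr}(\Sigma^2)\}\le4m^2/N\to0 .$$

Slutsky's theorem gives the limit of $\widehat Q_N$. ∎

### A.3 Proof of Theorem 2

Since $s^2=O(N)$, we have $\Delta=O(N^{-3/10})$, and (ii) gives $\Delta\|\pi\|=O(N^{-1/20})$. Also $\mathbb E\|Z\pi\|^2=N\pi'\Sigma\pi$. Hence

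$$\|Y^*-\varepsilon\|\le|\Delta|(\|Z\pi\|+\|v\|)=o_{\mathbb P}(\sqrt N),$$

and $J_N\overset p\to1$.

Put $w=\varepsilon+\Delta v$, so that $Y^*=w+\Delta Z\pi$ and $\|w\|^2/N\overset p\to\alpha_1$. Expanding (1) gives

$$J_NQ_N-\varpi_N=\frac{u'Au}{s}+\frac{2\Delta\,\pi'Z'Aw}{s\|\varepsilon\|^2}.$$

**The cross term.** Condition on $(\varepsilon,v)$, and let $H_{ij}=\pi'(z_iz_i'-\Sigma)z_j$. Separating the diagonal of $A$ and projecting the rest in the manner of Hoeffding (1948) gives

$$\pi'Z'Aw=(N-1)\pi'\Sigma Z'w+\sum_{i<j}(w_jH_{ij}+w_iH_{ji})+\sum_iw_i(\pi'z_i)A_{ii}.$$

For $i\neq j$, $H_{ij}$ has mean zero given $z_i$ and also given $z_j$. The terms indexed by $i<j$ are therefore orthogonal. Subtracting a conditional mean does not increase the $L^2$ norm, so (7) gives

$$\|H_{12}\|_2\le\|\pi'z_1\|_4\|z_1'z_2\|_4\le Ms\|\pi\|.$$

Thus the sum over $i<j$ has $L^2$ norm at most $Ms\|\pi\|\sqrt N\|w\|$.

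For the last sum, $A_{ii}=f_i'\Sigma f_i-N^{-1}\sum_jf_j'\Sigma f_j$, so $\|A_{ii}\|_2\le2\sqrt\kappa\,s$ by Lemma 1. By Cauchy–Schwarz, that sum has $L^1$ norm at most $Ms\|\pi\|\sum_i|w_i|\le Ms\|\pi\|\sqrt N\|w\|$.

After multiplication by $2\Delta/(s\|\varepsilon\|^2)$, both sums are $O_{\mathbb P}(|\Delta|\|\pi\|)=o_{\mathbb P}(1)$. Consequently

$$J_NQ_N-\varpi_N=\frac{u'Au}s+L_N+o_{\mathbb P}(1),\qquad L_N=\frac{2\Delta(N-1)\pi'\Sigma Z'w}{s\|\varepsilon\|^2}.\tag{8}$$

Given the errors, $L_N$ is centered with variance

$$\frac{4\Delta^2(N-1)^2\|w\|^2\,\pi'\Sigma^3\pi}{s^2\|\varepsilon\|^4}=\Big(\frac{4h^2}{\alpha_1}+o_{\mathbb P}(1)\Big)\frac{\pi'\Sigma^3\pi}{s^{6/5}}.$$

So $L_N=o_{\mathbb P}(1)$ by (iii). Theorem 1 gives $u'Au/s\overset d\to\mathcal N(0,1)$, and dividing (8) by $J_N$ proves (4).

**Omitting $J_N$.** It suffices to show that $\varpi_N(J_N-1)=o_{\mathbb P}(1)$. This is immediate if $\varpi_N=O_{\mathbb P}(1)$. Suppose instead that $s^2\asymp N$, and put $r=\pi'\pi$.

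By (5), the identity in (6), and Lemma 1, we have $\|a'Aa\|_2\le Ms\|a\|^2$ for every fixed $a$. Conditioning and polarization then show that $v'Av$ and $v'A\varepsilon$ are $O_{\mathbb P}(sN)$. The last two terms of $\varpi_N$ are therefore $O_{\mathbb P}(|\Delta|)$.

For the first term, $\pi'Z'AZ\pi=\|Z'Z\pi\|^2-\operatorname{tr}(S_N)\|Z\pi\|^2$. Here $\operatorname{tr}(S_N)\|Z\pi\|^2=O_{\mathbb P}(N^2r)$, and by Cauchy–Schwarz,

$$\mathbb E\|Z'Z\pi\|^2=N(N-1)\pi'\Sigma^2\pi+N\,\mathbb E\{(\pi'z_1)^2\|z_1\|^2\}=O(N^2r).$$

Hence $\varpi_N=O_{\mathbb P}(N^{-1/10}r)+o_{\mathbb P}(1)$.

Finally, $\pi'Z'w=O_{\mathbb P}(\sqrt{Nr})=o_{\mathbb P}(N)$, so expanding $\|w+\Delta Z\pi\|^2$ gives $J_N-1=O_{\mathbb P}(N^{-3/10}+N^{-3/5}r)$. Therefore

$$\varpi_N(J_N-1)=O_{\mathbb P}(N^{-2/5}r+N^{-7/10}r^2)+o_{\mathbb P}(1),$$

which is $o_{\mathbb P}(1)$ when $r=o(K^{7/20})$. ∎
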